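# On sorting and counting proofs for minimum submodular cover with submodular cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Wu, Lee, Liu, Zhang and Du obtained a greedy ratio $\chi H(\gamma)$ for a generalized hitting set problem and used it to construct a connected dominating set with short routes in a connected unit disk graph. We give short, self-contained proofs of both results. The greedy ratio, for any integer-valued polymatroid cover function and any polymatroid cost, follows by sorting one list of numbers. The second result follows, with smaller constants, by counting grid cells.

**Keywords** Submodular cover · Greedy algorithm · Connected dominating set

## 1 Introduction

We start from a problem of Du et al. [1]:

> GENERALIZED HITTING SET: The input is a finite set $E$ and nonempty families $\mathcal C_1,\dots,\mathcal C_m\subseteq 2^E$. The task is to find a smallest $X\subseteq E$ that includes at least one set from each family.

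They treat it as a case of a more general problem. Let $\mathcal C$ be a finite set. Call $g:2^{\mathcal C}\to\mathbb R$ a *polymatroid function* if $g(\emptyset)=0$, $g$ is nondecreasing, and $g(\mathcal A)+g(\mathcal B)\ge g(\mathcal A\cup\mathcal B)+g(\mathcal A\cap\mathcal B)$ for all $\mathcal A,\mathcal B\subseteq\mathcal C$. For polymatroid functions $f$ and $c$ with $f$ integer-valued, the general problem is

$$\min\{c(\mathcal A)\mid \mathcal A\subseteq\mathcal C,\ f(\mathcal A)=f(\mathcal C)\}.\tag{1}$$

There are two theorems in [1], and we prove both.

The first [1, Theorem 3] gives a greedy algorithm the ratio $\chi H(\gamma)$, defined in Sect. 2. It is deduced from a theorem of Wan et al. [2], which extends Wolsey's theorem [3] for linear costs. Wolsey uses linear programming duality, and Wan et al. distribute the greedy cost over the members of an optimal solution. When $f$ counts covered elements, Chvátal's analysis [4] is enough. It prices the elements and follows each set separately as its elements become covered.

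Our proof needs no dual solution, no weights to distribute, and no history of individual sets. We sort one list of numbers in advance, and each greedy step is paid for by its own block of the list. The closest argument we know is the textbook proof of the weaker ratio $H(n)$ for set cover [5, Chap. 2], which bounds the price by $opt/r$ when $r$ elements remain. We replace $opt/r$ by the $r$th entry of the list.

The second theorem [1, Theorem 7] concerns connected dominating sets in connected unit disk graphs. We prove it independently of the first, using a grid construction of Catusse et al. [6] when the node positions are given and a short loop when they are not.

Section 2 treats the greedy ratio, Sect. 3 treats unit disk graphs, and Sect. 4 sums up. No cited result is used in the proofs.

## 2 Greedy cover with submodular cost

Write $\Delta_Sg(\mathcal A)=g(\mathcal A\cup\{S\})-g(\mathcal A)$. A polymatroid function has $\Delta_Sg(\mathcal B)\le\Delta_Sg(\mathcal A)$ whenever $\mathcal A\subseteq\mathcal B$. This is submodularity for $\mathcal A\cup\{S\}$ and $\mathcal B$ if $S\notin\mathcal B$, and monotonicity otherwise. In particular, $\Delta_Sg(\mathcal A)\le g(\{S\})$. Adding the members of any $\mathcal B$ to $\mathcal A$ one at a time also gives

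$$g(\mathcal A\cup\mathcal B)-g(\mathcal A)\le\sum_{S\in\mathcal B}\Delta_Sg(\mathcal A).\tag{2}$$

For completeness, we first verify the reduction of [1].

**Lemma 1** *For an instance of* GENERALIZED HITTING SET, *put $\mathcal C=\bigcup_i\mathcal C_i$,*

$$f(\mathcal A)=|\{i\mid\mathcal A\cap\mathcal C_i\ne\emptyset\}|,\qquad c(\mathcal A)=\Big|\bigcup_{S\in\mathcal A}S\Big|.$$

*This is an instance of* (1) *with the same optimal value, and the union of any feasible $\mathcal A$ is a solution of size $c(\mathcal A)$.*

*Proof* Both functions have the form $|U(\mathcal A)|$, where $U(\mathcal A)=\bigcup_{S\in\mathcal A}U_S$ for fixed sets $U_S$. They are polymatroid functions because $U(\mathcal A\cup\mathcal B)=U(\mathcal A)\cup U(\mathcal B)$ and $U(\mathcal A\cap\mathcal B)\subseteq U(\mathcal A)\cap U(\mathcal B)$. A feasible $\mathcal A$ meets every $\mathcal C_i$, so its union is a solution. Conversely, if $X$ is a solution, then $\{S\in\mathcal C\mid S\subseteq X\}$ is feasible and costs at most $|X|$. □

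Now take any instance of (1), with optimal value $opt$. Let $H(k)=\sum_{j=1}^k1/j$, let $\gamma=\max_{S\in\mathcal C}f(\{S\})$, and let

$$\chi=\min\left\{\frac{\sum_{S\in\mathcal O}c(\{S\})}{opt}\ \middle|\ \mathcal O\text{ is optimal for (1)}\right\}.$$

If $opt=0$, the numerators vanish by monotonicity, and we set $\chi=1$. The algorithm is the one called GHS in [1], with the selection ratio inverted so that zero costs are allowed.

```
A ← ∅
while some S has Δ_S f(A) > 0 do
    among these S, add to A one of least price c({S}) / Δ_S f(A)
return A
```

**Algorithm 1:** The greedy algorithm for problem (1)

**Theorem 2** *Let $f$ and $c$ be polymatroid functions with $f$ integer-valued. Algorithm 1 returns a feasible solution of* (1) *of cost at most $\chi H(\gamma)\cdot opt$. In particular, it has ratio $\chi H(\gamma)$ for* GENERALIZED HITTING SET.

*Proof* Let $\mathcal O$ be an optimal solution attaining $\chi$. Sort the numbers

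$$\frac{c(\{S\})}{j}\qquad(S\in\mathcal O,\ 1\le j\le\gamma),$$

keeping repetitions, into a list $q_1\ge q_2\ge\cdots$. Its entries are nonnegative and sum to $\chi H(\gamma)\cdot opt$.

Let $\mathcal A$ be the current collection, and call $r=f(\mathcal C)-f(\mathcal A)$ its *deficit*. By (2),

$$r=f(\mathcal A\cup\mathcal O)-f(\mathcal A)\le\sum_{S\in\mathcal O}\Delta_Sf(\mathcal A),\tag{3}$$

so the algorithm stops only when $r=0$.

Suppose it next selects $T$, with gain $t=\Delta_Tf(\mathcal A)$ and price $p=c(\{T\})/t$. For $S\in\mathcal O$ we have $\Delta_Sf(\mathcal A)\le\gamma$, so the numbers $c(\{S\})/j$ with $1\le j\le\Delta_Sf(\mathcal A)$ are entries of the list. By the greedy choice, each of them is at least $p$. By (3), there are at least $r$ such entries in all. Hence $p\le q_r$, and since $1\le t\le r$,

$$c(\{T\})=tp\le q_{r-t+1}+\cdots+q_r .$$

The next step starts with deficit $r-t$, so different steps use disjoint blocks of the list. By (2) applied to $c$, the output costs at most the sum of $c(\{T\})$ over the selected $T$, and therefore at most the sum of the list. The last assertion follows from Lemma 1. □

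## 3 Application

Let $G=(V,E)$ be a connected *unit disk graph*: its nodes are points of the plane, adjacent when their Euclidean distance is at most one. A set $D\subseteq V$ is *dominating* if each node outside $D$ has a neighbor in $D$, and *connected* if it induces a connected subgraph.

Let $d(u,v)$ be the least number of edges on a path from $u$ to $v$. Let $d_D(u,v)$ be the same minimum over paths *through* $D$, meaning those whose intermediate nodes lie in $D$. It is $\infty$ if there is no such path. Ding et al. [7] studied the following problem:

> MOC-CDS: Find a smallest connected dominating set $D$ with $d_D(u,v)=d(u,v)$ for all $u,v\in V$.

Theorem 7 of [1] constructs, in polynomial time, a connected dominating set $D$ with

$$|D|\le\Big(545H(25)+\frac{11}{3}\Big)opt_{MOC-CDS}+\frac43,\qquad d_D(u,v)\le5d(u,v)\quad(u,v\in V).\tag{4}$$

The coefficient exceeds $2000$. We compare $|D|$ with the minimum size $opt_{DS}$ of a dominating set. Since $opt_{DS}\le opt_{MOC-CDS}$, each of Theorems 4 and 5 below gives (4).

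The simplest earlier route to (4) that we know is that of Alzoubi et al. [8] and Du et al. [9]. One takes a maximal independent set and joins its members that are within three or four hops of each other. A disk packing bound counts the connectors, and a further bound compares the independent set with the optimum.

We use neither an independent set nor disk packing. In Theorem 4 we keep one edge for each pair of grid cells joined by an edge. Catusse et al. [6] made this choice of edges to obtain spanners with few edges, and Biniaz [10] noted that it leaves boundedly many endpoints in each cell. See [11] for recent spanners built on cells. Our observation is that these endpoints already satisfy (4).

Tile the plane by a grid of half-open squares of side $0.7$. A *cell* is the set of nodes in one square, provided this set is nonempty. Let $N$ be the number of cells, and write $x\sim y$ if $x$ and $y$ are equal or adjacent.

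**Lemma 3** *Any two nodes $x,y$ of a cell satisfy $x\sim y$. The nodes within one hop of a given cell lie in at most $25$ cells, and those within two hops lie in at most $49$ cells, counting the given one. Moreover, $N\le25\,opt_{DS}$.*

*Proof* A square has diameter $0.7\sqrt2<1$. Since $1<2\cdot0.7$ and $2<3\cdot0.7$, one hop from a square stays in the $5\times5$ block centered on it, and two hops stay in the $7\times7$ block. Every node is within one hop of a member of a minimum dominating set, so $N\le25\,opt_{DS}$. □

**Theorem 4** *From a connected unit disk graph and its node positions, one can compute in polynomial time a connected dominating set $D$ with $|D|\le625\,opt_{DS}$ and*

$$d_D(u,v)\le2d(u,v)+1\le3d(u,v)\qquad\text{for all }u\ne v.$$

*Proof* For every unordered pair of cells $P,Q$, choose $x\in P$ and $y\in Q$ with $x\sim y$, if such nodes exist. Include the case $P=Q$, and there take $x=y$. Let $D$ be the set of chosen nodes. By Lemma 3, each cell contains between $1$ and $25$ nodes of $D$. Thus $D$ is dominating and $|D|\le25N\le625\,opt_{DS}$.

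Let $u=w_0,w_1,\dots,w_k=v$ be a shortest path. Let $x_i$ and $y_i$ be the nodes chosen for the cells of $w_{i-1}$ and $w_i$, in this order. Then

$$u\sim x_1\sim y_1\sim x_2\sim y_2\sim\cdots\sim x_k\sim y_k\sim v,$$

because consecutive terms either form a chosen pair or share a cell. Hence $d_D(u,v)\le2k+1$. Taking $u,v\in D$ shows that $D$ is connected. □

This proves (4) when the nodes are given as points. The algorithm of [1] also runs when only the adjacency relation is given, so we add an independent proof for that setting, in which the cells occur only in the analysis. The loop is modeled on the greedy spanner of Althöfer et al. [12]. The passage from distance two to all distances follows an idea in [1, Lemma 4] and Ding et al. [13].

**Theorem 5** *From a connected unit disk graph given without positions, one can compute in polynomial time a connected dominating set $D$ with $|D|\le1800\,opt_{DS}$ and*

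$$d_D(u,v)\le3d(u,v)-2\qquad\text{for all }u\ne v.$$

*Proof* If $G$ is complete, return one node. Otherwise start with $D=\emptyset$. While some $u,v$ have $d(u,v)=2$ and $d_D(u,v)>4$, add $u$, $v$ and one common neighbor $w$ to $D$.

After this step, every $u'$ in the cell of $u$ and every $v'$ in the cell of $v$ satisfy $u'\sim u\sim w\sim v\sim v'$, so $d_D(u',v')\le4$. This pair of cells therefore never causes another step. The two cells are distinct, so Lemma 3 allows at most $48N/2$ steps. Hence $|D|\le72N\le1800\,opt_{DS}$.

We prove the distance bound by induction on $k=d(u,v)$. It is trivial for $k=1$, and it is the stopping rule for $k=2$. For $k\ge3$, choose a neighbor $w$ of $v$ with $d(u,w)=k-1$, and a path through $D$ from $u$ to $w$ of length at most $3k-5$. The node $x$ before $w$ on this path is intermediate, so $x\in D$. Since $d(x,v)\le2$,

$$d_D(u,v)\le d_D(u,x)+d_D(x,v)\le(3k-6)+4=3k-2.$$

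Finally, $D\neq\emptyset$ because $G$ has a pair at distance two. Every node is joined through $D$ to every node of $D$, so $D$ is dominating and connected. □

## 4 Conclusion

Both theorems of [1] have direct proofs, and neither needs the other. The ratio $\chi H(\gamma)$ comes from the inequality $p\le q_r$. The connected dominating set comes from keeping at most one short connection for each pair of cells, which also lowers the routing factor from five to three.

In Theorem 5, the number of intermediate nodes on a route grows by a factor of at most three as well. The earlier constant approximations for unit disk graphs reviewed by Kuo [14] require this factor to be at least five. We make no claim about approximating MOC-CDS itself, where the factor is one.
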